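\documentclass[twocolumn]{autart}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\bs}{\boldsymbol}
\newcommand{\off}{\mathrm{off}}
\newcommand{\tq}{\mathrm{tq}}
\newcommand{\dz}{\mathrm{dz}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\begin{frontmatter}

\title{Sharp worst-case error of outlier-resilient moving horizon estimation for almost every unstable linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast the worst-case state estimation error grows with the number $n_o$ of arbitrarily large output outliers allowed in each horizon. We consider linear systems with spectral radius $r>1$ and no process noise. The output noise and the initial error are bounded by $\bar\epsilon$, and the horizon exceeds a constant multiple of $n_o$. Under spectral and Diophantine conditions that hold for almost every such system, the minimax error equals $\bar\epsilon\,r^{2n_o+z\log^*n_o}$ up to constant factors. Here $\log^*$ is the iterated logarithm, and $z$ is the largest number of zeros of a nonzero output of the dominant modes. For exact offline data and no constraints, we prove that data-driven moving horizon estimation with a truncated-quadratic loss, at its best threshold of at least $2\bar\epsilon^2$, exceeds the minimax error by a factor of order $\sqrt{n_o}$ for large $n_o$. A dead zone in the loss removes this factor.
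\end{abstract}

\end{frontmatter}

\section{Introduction}
Moving horizon estimation (MHE) recovers the state of a system by fitting a trajectory to the most recent measurements~\cite{rao}. By the fundamental lemma~\cite{willems}, the candidate trajectories can be formed from recorded data instead of a model~\cite{wolff}. Yao, Huang, Li, and Yin~\cite{yao} recently combined this construction with a truncated-quadratic loss. For detectable systems and suitable tuning and initialization, their scheme, called OORD-MHE, has a bounded error when every horizon contains at most $n_o$ outliers of arbitrary size.

The bound in~\cite{yao} is exponential in $n_o$. For a system with spectral radius $r>1$, it grows faster than $r^{3n_o}$ (Remark~\ref{rem-compare}). It is natural to ask how much of this growth is forced on every estimator, how much is caused by the loss, and how the truncation threshold should be chosen.

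Related work falls into two groups. The first provides guarantees for particular estimators. It includes MHE that omits suspicious samples~\cite{alessandri} and set-membership estimation with a bounded number of outliers per window~\cite{jaulin}. Kircher et al.~\cite{kircher} bound the error of batch estimators with convex or saturated losses through resilience indices, and Chen et al.~\cite{chen} treat corruptions at random times. The second group studies the limits of estimation. Such limits are known for attacks on a fixed set of sensors~\cite{fawzi}, for observability under constrained data losses~\cite{jungers}, and for mean-square stability under random losses~\cite{park}. Minimax reconstruction from few samples under bounded noise is studied in~\cite{baranowski}. We are not aware of a result in either group that gives the order of the worst-case error as a function of $n_o$.

In this paper, we find this order for almost every unstable system without process noise. The output noise and the initial error are bounded by $\bar\epsilon$, and the horizon is at least a constant multiple of $n_o$. The contributions are the following.
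\begin{enumerate}
\item The minimax error has order $\bar\epsilon\,r^{2n_o+z\log^*n_o}$, where $z$ is the zero multiplicity of the dominant modes. For almost every single-output system with nonreal dominant eigenvalues, $z=1$, so the error is not of the order of any exponential. The Diophantine condition in this result cannot be omitted.
\item For exact offline data, no constraints, and large $n_o$, we bound the worst-case error of OORD-MHE from above and below at every threshold $\bar l\ge2\bar\epsilon^2$. The best thresholds have order $n_o\bar\epsilon^2$, and they lose a factor of order $\sqrt{n_o}$. With a dead zone in the loss, the scheme attains the minimax order.
\item For noisy offline data and constraints, under the tuning conditions of~\cite{yao}, we reduce the outlier factor in the one-horizon bound of~\cite{yao} to $r^{2n_o+z\log^*n_o}$.
\end{enumerate}

Several ingredients are known. The factor $2$ comes from the usual splitting of a set of errors into two halves, as in~\cite{fawzi}. Zeros of linear recurrences were linked to observability in~\cite{jungers}, and we use the uniform bound of Schmidt~\cite{schmidt}. Akiyama, Evertse, and Peth\H{o}~\cite{akiyama} showed that recurrences with transcendental terms can have large fluctuations, and they proved a related sparsity result by Baker's method. Our argument counts the small values of an output up to an additive constant, uniformly over initial states. The dead zone is that of Vapnik's $\varepsilon$-insensitive loss~\cite{vapnik}.

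Section~\ref{sec-pre} states the assumptions and the problem. Section~\ref{sec-main} describes the estimators and gives the results. Section~\ref{sec-case} works out an example, and Section~\ref{sec-con} concludes. The proofs are in the appendices.

\section{Preliminaries and problem formulation}
\label{sec-pre}

\subsection{Notation}
The integers in $[a,b]$ form the set $\Z_{[a,b]}$, and $|\Gamma|$ is the size of a set $\Gamma$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For $P\succ0$, $\|x\|_P^2=x^\top Px$, and $\bar\lambda(P)$ is the largest eigenvalue of $P$. A stacked sequence is written $x_{[a,b]}$, and $H_h(\cdot)$ is the block Hankel matrix of depth $h$.

The iterated logarithm is given by $\log^*s=0$ for $s\le1$ and $\log^*s=1+\log^*(\ln s)$ for $s>1$.

The letters $c$ and $K$ denote positive constants that may change between occurrences. Constants with subscripts are fixed. All constants depend only on $A$, $C$, and the weights $P$, $\rho$, $\mu_x$ introduced below. We write $f\asymp g$ if $cg\le f\le Kg$.

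\subsection{Linear system and its dominant modes}
The system is
\begin{equation}
\label{eq-sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$, and $y_k\in\R^{n_y}$. Let $r$ be the spectral radius of $A$. Eigenvalues of modulus $r$ are called dominant.

\begin{assum}
\label{as-spec}
The pair $(A,C)$ is observable, $r>1$, and the dominant eigenvalues are semisimple. No eigenvalue has modulus $0$ or $1$, and no quotient of two distinct eigenvalues is a root of unity.
\end{assum}

Let $\cV$ be the real invariant subspace of the dominant eigenvalues, let $\Pi$ be the spectral projector onto $\cV$, and let $U=r^{-1}A|_{\cV}$. Fix $r_1\in(1,r)$ larger than the moduli of all other eigenvalues. Fix $\delta\in(0,1]$ such that
\begin{equation}
\label{eq-delta}
r_1^{1+2\delta}<r.
\end{equation}

\begin{lem}[\cite{schmidt}]
\label{lem-schmidt}
For every $n$ there is an integer $Z\ge1$ with the following property. A nonzero complex linear recurrence sequence on $\Z$ of order at most $n$ has at most $Z$ zeros, provided that no quotient of two distinct characteristic roots is a root of unity.
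\end{lem}

We fix $Z$ for $n=n_x$. Under Assumption~\ref{as-spec}, the sequence $CA^te$ has at most $Z$ zeros for every $e\ne0$, because one of its components is a nonzero recurrence of this kind.

\begin{defn}
The zero multiplicity of the dominant modes is
\[
z=\max_{\zeta\in\cV\setminus\{0\}}\bigl|\{t\in\Z: CU^t\zeta=0\}\bigr|.
\]
\end{defn}

Any $z+1$ samples therefore determine a state in $\cV$. The next assumption asks that they do so with polynomial conditioning.

\begin{assum}
\label{as-dio}
There are $c_0,\nu>0$ such that
\[
\max_{0\le i\le z}\|CU^{t_i}\zeta\|\ge c_0T^{-\nu}\|\zeta\|
\]
for all $\zeta\in\cV$, $T\ge1$, and integers $0\le t_0<\dots<t_z\le T$.
\end{assum}

\begin{prop}
\label{prop-dio}
Under Assumption~\ref{as-spec}, Assumption~\ref{as-dio} holds in the following cases.

(i) $C$ is injective on $\cV$. Then $z=0$.

(ii) The dominant eigenvalues are one simple pair $re^{\pm\mathrm i\alpha}$, $C$ has rank one on $\cV$, and $\alpha/\pi$ is not a Liouville number. Then $z=1$. The condition on $\alpha$ is automatic if $A$ has algebraic entries.

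(iii) $n_y=1$, the dominant eigenvalues are $q$ simple pairs $re^{\pm\mathrm i\alpha_j}$, and $(\alpha_1,\dots,\alpha_q)$ avoids a certain null subset of $(0,\pi)^q$. Then $z=2q-1$.

Moreover, Assumptions~\ref{as-spec} and~\ref{as-dio} hold for Lebesgue-almost every $(A,C)$ with $r>1$.
\end{prop}

The proof is given in Appendix~\ref{app-dio}.

\subsection{Problem formulation}
\textbf{Offline phase:} As in~\cite{wolff,yao}, one trajectory of \eqref{eq-sys} is recorded. It provides $N^\off$ inputs $u^\off$, $N^\off$ outputs $\tilde y^\off$, and $N^\off+1$ states $\tilde x^\off$. Every recorded state and output has an error of norm at most $\bar\epsilon^\off$. Let $L$ be the estimation horizon.

\begin{assum}
\label{as-pe}
The pair $(A,B)$ is controllable, and $H_{L+n_x+1}(u^\off)$ has full row rank.
\end{assum}

\textbf{Online phase:} The input and a prior $\bar x_0$ are known. The measurement is $\tilde y_j=y_j+v_j$, where $v_j$ collects noise and outliers. Given $\bar\epsilon>0$, we call $j$ an outlier instant if $\|v_j\|>\bar\epsilon$. A pair $(x_0,v)$ is \emph{admissible} if $\|x_0-\bar x_0\|\le\bar\epsilon$ and any $L$ consecutive instants include at most $n_o$ outlier instants.

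An estimator maps $u_{[0,k-1]}$ and $\tilde y_{[0,k-1]}$ to an estimate $\bar x_k$. Its worst-case error at time $k$ is the supremum of $\|x_k-\bar x_k\|$ over admissible pairs. The minimax error $\cE_k^\star$ is the infimum of this quantity over all estimators, including those that know the system matrices, $\bar\epsilon$, $L$, and $n_o$.

\begin{prob}
Determine $\cE_k^\star$ up to constant factors, compare it with the worst-case error of OORD-MHE, and find a data-driven MHE that attains its order.
\end{prob}

\section{Worst-case error of outlier-resilient MHE}
\label{sec-main}

\subsection{Formulation of the estimators}
For $k\ge1$, let $h=\min\{L,k\}$, $l_k=k-h$, and $\bar H_\epsilon=\sqrt{N^\off}\bar\epsilon^\off$. The scheme of~\cite{yao} minimizes
\begin{align}
&\rho^h\|\hat x_{l_k}-\bar x_{l_k}\|_P^2+\mu_x\|\bs\sigma^x\|^2\notag\\
&\qquad+\mu_g\bar H_\epsilon^2\|g\|^2+\sum_{j=l_k}^{k-1}\ell(\sigma_j^y)
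\label{eq-cost}
\end{align}
over $g$, $\hat x_{[l_k,k]}$, $\bs\sigma^x$, and $\bs\sigma^y$, subject to $\hat x_j\in\mathbb X$, $\|g\|\le\bar g$, and
\begin{equation}
\label{eq-hankel}
\begin{bmatrix}H_h(u^\off)\\H_h(\tilde y^\off)\\H_{h+1}(\tilde x^\off)\end{bmatrix}g
=\begin{bmatrix}u_{[l_k,k-1]}\\ \tilde y_{[l_k,k-1]}-\bs\sigma^y\\ \hat x_{[l_k,k]}+\bs\sigma^x\end{bmatrix}.
\end{equation}
Here $P\succ0$, $0<\rho<1$, and $\mu_x,\mu_g>0$. The estimate $\bar x_k$ is the component $\hat x_k$ of a global minimizer. Our results hold for every choice among minimizers.

We consider two losses:
\begin{align*}
\ell^\tq(\sigma)&=\min\{\|\sigma\|^2,\bar l\},\\
\ell^\dz(\sigma)&=\min\{\max\{\|\sigma\|-\bar\epsilon,0\}^2,\,2\bar\epsilon^2\}.
\end{align*}
The first gives OORD-MHE with threshold $\bar l$. The second has a dead zone at the noise level. The worst-case errors of the two schemes are denoted by $\cE_k^\tq(\bar l)$ and $\cE_k^\dz$.

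The \emph{exact setting} means $\bar\epsilon^\off=0$, $\mathbb X=\R^{n_x}$, and $\bar g=\infty$. It isolates the effect of the outliers, since fixed bounds on the true and estimated states would cap the error for all $n_o$.

In this setting, Assumption~\ref{as-pe} and the fundamental lemma~\cite{willems} show that $H_{h+1}(\tilde x^\off)g$ ranges over all state trajectories $\xi_{[l_k,k]}$ driven by the online input. Minimizing over $\bs\sigma^x$ gives $\bar x_k=\xi_k$ and reduces \eqref{eq-cost} to
\begin{equation}
\label{eq-red}
J(\xi)=\|\xi_{l_k}-\bar x_{l_k}\|_{P_h}^2+\sum_{j=l_k}^{k-1}\ell\bigl(v_j-C(\xi_j-x_j)\bigr),
\end{equation}
where $P_h=(\rho^{-h}P^{-1}+\mu_x^{-1}I)^{-1}$. We have $c\rho^hI\preceq P_h\preceq\rho^hP$. In particular, $J$ is coercive and has a minimizer.

\subsection{Growth of trajectories with few large outputs}
The difference of two trajectories with the same input is a free response $e_t=A^te_0$. We call $t$ \emph{quiet} if $\|Ce_t\|\le1$. For $b\in[0,1]$, define
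\[
\phi_b(y)=\begin{cases}1,&\|y\|>1,\\-\min\{b,9\|y\|\},&\|y\|\le1.\end{cases}
\]
The sum of $\phi_0(Ce_t)$ counts the instants that are not quiet. For $b>0$, the negative values account for the cost that a wrong trajectory can save by fitting the noise.

\begin{prop}
\label{prop-up}
Under Assumptions~\ref{as-spec} and~\ref{as-dio}, there are constants $K_0,K_1$ such that the following holds for every $b\in[0,1]$, every free response $e$, and every integer $h\ge0$. Let $\Phi=\sum_{t=0}^{h-1}\phi_b(Ce_t)$.

(i) $\Phi\ge-K_0$.

(ii) If $N\ge1$, $\Phi\le N$, and $h\ge K_1N$, then
\begin{align}
\|e_{h-\lceil(1+\delta)N\rceil}\|&\le K,\label{eq-anchor}\\
\|e_h\|&\le Kr^{N+(1+b)z\log^*N}.\label{eq-growth}
\end{align}
\end{prop}

\begin{prop}
\label{prop-low}
Under Assumption~\ref{as-spec}, there are a nonzero $\zeta\in\cV$ and a set $Q$ of nonnegative integers such that $\|A^t\zeta\|\le1$ for $t\le0$,
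\[
\sum_{t<0}\|CA^t\zeta\|^2+\sum_{t\in Q}\|CA^t\zeta\|^2\le1,
\]
and $|Q\cap[0,T]|\ge z\log^*T-K$ for all $T\ge0$.
\end{prop}

The proofs are given in Appendices~\ref{app-up} and~\ref{app-low}. They explain the iterated logarithm. A growing oscillation can pass so close to a zero that its output lies within the noise, and no outlier is needed to hide it at that instant. A passage at time $t$ fixes the phase to a precision that is exponential in $t$. The next group of $z$ passages can therefore be arranged after an exponentially long wait, and Assumption~\ref{as-dio} rules out a much shorter one.

\subsection{Worst-case error analysis}
Define
\[
\Psi(n_o)=r^{2n_o+z\log^*n_o}.
\]

\begin{thm}
\label{thm-minimax}
Suppose that Assumptions~\ref{as-spec}--\ref{as-pe} hold, and consider the exact setting. There is a constant $L_*$ such that, for all $n_o\ge1$ and $k\ge L\ge L_*n_o$,
\[
c\,\bar\epsilon\,\Psi(n_o)\le\cE_k^\star\le\cE_k^\dz\le K\bar\epsilon\,\Psi(n_o).
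\]
The bounds on $\cE_k^\star$ do not require Assumption~\ref{as-pe}.
\end{thm}

The loss $\ell^\dz$ does not involve $n_o$, $r$, or $z$. Hence, for a given horizon, one estimator has the minimax order for all $1\le n_o\le L/L_*$. Longer horizons do not improve this order.

\begin{thm}
\label{thm-tq}
In the setting of Theorem~\ref{thm-minimax}, there is a constant $n_*$ with the following property. Let $n_o\ge n_*$, $k\ge L\ge L_*n_o$, $\bar l\ge2\bar\epsilon^2$, and $b=\bar\epsilon^2/(\bar l-\bar\epsilon^2)$. Then
\[
c\,r^{bn_o}\le\frac{\cE_k^\tq(\bar l)}{\sqrt{\bar l}\,\Psi(n_o)}\le K\,r^{b(n_o+z\log^*n_o)}.
\]
In particular, $\cE_k^\tq(\bar l)\asymp\sqrt{\bar l}\,r^{bn_o}\Psi(n_o)$ if $z=0$ or $\bar l\ge\bar\epsilon^2\log^*n_o$.
\end{thm}

Both theorems are proved in Appendix~\ref{app-thm}. Theorem~\ref{thm-tq} shows two competing effects. A large threshold lets residuals of size $\sqrt{\bar l}$ act as noise. A small threshold lets $n_o$ outliers outweigh about $(1+b)n_o$ noisy samples, because rejecting such a sample adds only $\bar l-\bar\epsilon^2$ to the cost.

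\begin{cor}
\label{cor-tuning}
Under the conditions of Theorem~\ref{thm-tq},
\[
\inf_{\bar l\ge2\bar\epsilon^2}\cE_k^\tq(\bar l)\asymp\sqrt{n_o}\;\cE_k^\star.
\]
The threshold $\bar l=2n_o\bar\epsilon^2$ attains this order. Any family of thresholds $\bar l\ge2\bar\epsilon^2$ that attains it keeps $\bar l/(n_o\bar\epsilon^2)$ bounded away from zero and infinity.
\end{cor}

The tuning rule in~\cite{yao} requires $\bar l\ge(2L+1)\bar\epsilon^2$. By Theorem~\ref{thm-tq}, it exceeds the minimax error by a factor of at least $c\sqrt L$ in the exact setting. The next result treats that rule with noisy offline data and constraints.

\begin{thm}
\label{thm-noisy}
Suppose that Assumptions~\ref{as-spec}--\ref{as-pe} hold, $n_o\ge1$, and $k\ge L\ge L_*n_o$. Suppose that the current horizon has at most $n_o$ outlier instants, and that its true trajectory lies in $\mathbb X$ and is generated from the noise-free Hankel matrices by a vector of norm at most $\bar g<\infty$. Let $\|x_{k-L}-\bar x_{k-L}\|\le\bar s$, $\omega=\bar H_\epsilon\bar g$, and
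\begin{align}
\bar l\ge{}&(2L+1)\bar\epsilon^2+\bar\lambda(P)\rho^L\bar s^2\notag\\
&+(\mu_x(L+1)+\mu_g+2L)\omega^2.\label{eq-rule}
\end{align}
Then every global minimizer of OORD-MHE satisfies
\[
\|x_k-\bar x_k\|\le K\sqrt{\bar l}\,\Psi(n_o).
\]
\end{thm}

Finally, Assumption~\ref{as-dio} cannot be omitted. Without it, the correction to the exponent $2n_o$ can exceed any given sublinear function.

\begin{prop}
\label{prop-liouville}
Let $r>1$, and let $\psi\ge0$ satisfy $\psi(n)/n\to0$. Let $A$ be $r$ times the planar rotation by $\alpha$, and let $C=[1\;\,0]$. For a dense set of $\alpha\in(0,\pi)$, Assumption~\ref{as-spec} holds and there are infinitely many $n_o$ such that
\[
\cE_k^\star\ge\bar\epsilon\,r^{2n_o+\psi(n_o)}\quad\text{whenever }k\ge L\ge3n_o.
\]
\end{prop}

The last three results are proved in Appendix~\ref{app-rest}.

\begin{rem}
\label{rem-compare}
The conditions on $\mathbb X$, $\bar g$, $\bar s$, and $\bar l$ in Theorem~\ref{thm-noisy} follow from those of \cite[Theorem~1]{yao}. The uniform bound derived there contains the factor $(1+p_1p_2/\eta)^{3n_o}$. Here $0<\eta<1$, $p_2\ge\|C\|$, and all free responses satisfy
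\[
\|e_t\|\le p_0\eta^t\|e_0\|+p_1\sum_{j=0}^{t-1}\eta^{t-j-1}\|Ce_j\|.
\]
Induction gives $\|e_t\|\le p_0(\eta+p_1p_2)^t\|e_0\|$, so $r\le\eta+p_1p_2$. The factor is therefore at least $(r/\eta)^{3n_o}$, and Theorem~\ref{thm-noisy} improves it exponentially. The result in~\cite{yao} does, however, cover detectable systems that our assumptions exclude.
\end{rem}

\begin{rem}
If $z\ge1$, bursts are not the worst case. Suppose that the outliers in the current horizon are known to lie in some interval of $n_o$ instants, and let $k\ge L\ge2n_o+3n_x$. The outputs of two trajectories consistent with this information differ by at most $2\bar\epsilon$ outside two such intervals. The last $2n_o+3n_x$ instants include $n_x$ consecutive ones outside both intervals. By observability, any consistent estimate then has error at most $K\bar\epsilon r^{2n_o}$. This is smaller than $\cE_k^\star$ by a factor that tends to infinity with $n_o$.
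\end{rem}

\section{Case study}
\label{sec-case}
The following example can be checked by hand. Let
\[
A=\begin{bmatrix}0&1\\-2&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0.
\]
The eigenvalues are $(1\pm\mathrm i\sqrt7)/2$, so $r=\sqrt2$. Their quotient $(-3+\mathrm i\sqrt7)/4$ is not an algebraic integer, and hence not a root of unity. Proposition~\ref{prop-dio}(ii) and Theorem~\ref{thm-minimax} give
\[
\cE_k^\star\asymp\cE_k^\dz\asymp\bar\epsilon\;2^{\,n_o+\frac12\log^*n_o}
\]
for $k\ge L\ge L_*n_o$. The factor in Remark~\ref{rem-compare} exceeds $2^{3n_o/2}$.

The effect of quiet instants is visible for $n_o=4$. The free output $\chi_t$ with $\chi_0=0$ and $\chi_1=1$ takes the following values.
\[
\begin{array}{c|rrrrrrrr}
t&0&1&2&3&4&5&6&7\\
\chi_t&0&1&1&-1&-3&-1&5&7\\ \hline
t&8&9&10&11&12&13&14&15\\
\chi_t&-3&-17&-11&23&45&-1&-91&-89
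\end{array}
\]
Also, $|\chi_t|\le(2/\sqrt7)2^{t/2}$ for all $t\in\Z$. Thus only eight instants before $t=14$ are not quiet.

Let $\bar x_0=0$, $u=0$, and $k\ge14$, and align $t=14$ with time $k$. Let the measurement be $\bar\epsilon\chi_t$ at four of the eight instants, $-\bar\epsilon\chi_t$ at the other four, and zero elsewhere. Both outputs $\pm\bar\epsilon\chi$ explain these data with four outliers. Their final states are $\mp\bar\epsilon\,[91\;\,89]^\top$, so $\cE_k^\star>127\bar\epsilon$.

For comparison, suppose that the eight instants are the most recent ones. Every free output satisfies $y_{10}=34y_0-11y_1$ and $y_{11}=22y_0+23y_1$. With $|y_0|,|y_1|\le\bar\epsilon$, the same construction then yields less than $64\bar\epsilon$.

\section{Conclusion}
\label{sec-con}
For almost every unstable linear system without process noise, and for sufficiently long horizons, the minimax error under $n_o$ outliers per horizon has order $\bar\epsilon r^{2n_o+z\log^*n_o}$. In the exact setting, a data-driven MHE with a dead zone attains this order, while the truncated-quadratic loss with $\bar l\ge2\bar\epsilon^2$ loses at least a factor of order $\sqrt{n_o}$. The iterated logarithm is small for realistic $n_o$, so the conclusions most relevant to design are the exponent $2n_o$, the threshold rule, and the dead zone. Our constants are not explicit, and the guarantees concern global minimizers. Sharp bounds for dominant Jordan blocks, for eigenvalues on the unit circle, and for process noise are not established here.

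\appendix
\section*{Appendix}

\section{Auxiliary estimates}
Suppose that Assumption~\ref{as-spec} holds. The map $U$ is semisimple with eigenvalues of modulus one, so it is an isometry for some Euclidean norm $\|\cdot\|_*$ on $\cV$. Consequently,
\begin{align}
\|U^t\zeta\|&\asymp\|\zeta\|&&(\zeta\in\cV,\ t\in\Z),\label{eq-U}\\
\|A^t(I-\Pi)\|&\le Kr_1^t&&(t\ge0).\label{eq-sub}
\end{align}
The stable part of a free response decays forward in time, and the unstable part decays backward. Hence there is a constant $\gamma\in(0,1)$ such that, for $t'\le t\le t''$,
\begin{equation}
\label{eq-hyp}
\|e_t\|\le K\bigl(\gamma^{t-t'}\|e_{t'}\|+\gamma^{t''-t}\|e_{t''}\|\bigr).
\end{equation}

\begin{lem}
\label{lem-block}
For every integer $w>Z$ there is $R>0$ such that, if $\|e_t\|\ge R$, then at most $Z$ instants in $\Z_{[t,t+w-1]}$ are quiet.
\end{lem}
\begin{pf}
By Lemma~\ref{lem-schmidt}, any $Z+1$ of the matrices $C,CA,\dots,CA^{w-1}$ form a stack of full column rank. There are finitely many such stacks. Thus $Z+1$ quiet instants imply a uniform bound on $\|e_t\|$, and we take $R$ larger than this bound. \qed
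\end{pf}

\begin{lem}
\label{lem-tower}
(i) If $0<\beta\le1$, $s_1\ge(2/\beta)\ln(2/\beta)$, and $s_{i+1}\ge\exp(\beta s_i)$ for all $i$, then $\log^*s_i\ge i-1$.

(ii) If $\beta\ge1$, $s_i\ge1$, and $s_{i+1}\le\exp(\beta s_i)$ for all $i$, then $\log^*(2s_i)\le\log^*(2\beta s_1)+i-1$.
\end{lem}
\begin{pf}
For (i), put $a_i=\beta s_i/2$. By induction, $a_i\ge\ln(2/\beta)$ and $a_{i+1}\ge(\beta/2)\exp(2a_i)\ge\exp(a_i)$. For (ii), put $a_i=2\beta s_i$. Since $2\beta\le\exp(\beta)\le\exp(a_i/2)$, we have $a_{i+1}\le2\beta\exp(a_i/2)\le\exp(a_i)$. Both claims follow from $\log^*\exp(a)=1+\log^*a$ for $a>0$. \qed
\end{pf}

We also use that multiplying the argument of $\log^*$ by a constant changes its value by at most a constant.

\section{Proof of Proposition~\ref{prop-dio}}
\label{app-dio}
Part (i) follows from \eqref{eq-U}.

In (ii), $\|CU^t\zeta\|$ is a positive constant times $\|\zeta\|_*|\cos(\alpha t+\varphi)|$, where the phase $\varphi$ depends on $\zeta$ and can take any value. Thus $z\ge1$. On the other hand,
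\[
|\sin(\alpha(t_1-t_0))|\le|\cos(\alpha t_0+\varphi)|+|\cos(\alpha t_1+\varphi)|.
\]
The number $\alpha/\pi$ is irrational by Assumption~\ref{as-spec}. It is not a Liouville number exactly when $|\sin(\alpha t)|\ge ct^{-\nu}$ for some $c,\nu>0$ and all integers $t\ge1$. This gives $z=1$ and Assumption~\ref{as-dio}. For an algebraic number $\lambda$ of modulus one that is not a root of unity, Baker's theorem~\cite{baker} gives $|\lambda^t-1|\ge ct^{-\nu}$ for all $t\ge1$, with $c,\nu$ depending on $\lambda$. If $A$ has algebraic entries, this applies to the eigenvalue quotient $\lambda=e^{2\mathrm i\alpha}$.

In (iii), $z\ge2q-1$ because $\dim\cV=2q$. Let $\lambda_1,\dots,\lambda_{2q}$ be the numbers $e^{\pm\mathrm i\alpha_j}$. By observability, $CU^t\zeta=\sum_ja_j\lambda_j^t$ with $\|a\|\asymp\|\zeta\|$. For distinct $t_1,\dots,t_{2q}\in\Z_{[0,T]}$, let
\[
W(\alpha)=\det[\lambda_j^{t_i}]_{i,j}.
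\]
This is a trigonometric polynomial with integer coefficients and at most $M=(2q)!$ terms. It is not identically zero. Indeed, replacing the $e^{\mathrm i\alpha_j}$ by distinct real numbers greater than one gives a generalized Vandermonde determinant with distinct positive nodes.

We use the multidimensional Tur\'an lemma~\cite{fontes}. For a trigonometric polynomial $W$ in $q$ variables with at most $M$ terms, and a subset $E$ of the torus of normalized measure $m_E>0$, it bounds the sum of the moduli of the coefficients by $(K/m_E)^{qM}\sup_E|W|$, where $K$ depends only on $q$. In our case that sum is at least one. Hence $\{|W|\le\varepsilon\}$ has measure at most $K\varepsilon^{1/(qM)}$.

Take $\varepsilon=T^{-\nu}$ with $\nu=(2q+2)qM$. The union of these sets over all tuples in $\Z_{[0,T]}$ has measure at most $KT^{-2}$. By the Borel--Cantelli lemma, almost every $\alpha$ satisfies $|W(\alpha)|>T^{-\nu}$ for all large integers $T$ and all such tuples. It then satisfies $|W(\alpha)|\ge cT^{-\nu}$ for all $T\ge1$. The matrix entries have modulus one, so the smallest singular value is at least $c|W(\alpha)|$. This gives $z=2q-1$ and Assumption~\ref{as-dio}.

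For the last claim, almost every $(A,C)$ is observable and has distinct eigenvalues. Near such an $A$, the real eigenvalues together with the moduli and arguments of the conjugate pairs define a submersion. Null sets of these parameters therefore correspond to null sets of matrices. So, almost everywhere, no modulus is $0$ or $1$, equal moduli occur only within conjugate pairs, and the argument of each pair is $\pi$ times an irrational number that is not a Liouville number. Assumption~\ref{as-spec} then holds, and (i) or (ii) applies. \qed

\section{Proof of Proposition~\ref{prop-up}}
\label{app-up}
Put $a=\frac12\ln(r/r_1)$ and $\kappa=(\ln r)/a$. Fix an integer $w$ with
\begin{equation}
\label{eq-w}
1-\frac{2Z}{w}\ge\frac1{1+\delta},\qquad w\ge2Z\kappa,
\end{equation}
and take $R$ from Lemma~\ref{lem-block}. The \emph{score} of a set of instants is the sum of $\phi_b(Ce_t)$ over that set.

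\noindent\textbf{Step I}: We prove (i). Divide $\Z_{[0,h-1]}$ into blocks of length $w$ and a shorter remainder. The remainder has score at least $-w$. A block whose first instant $t$ satisfies $\|e_t\|\ge R$ has score at least $w-2Z\ge0$. Any other block has score at least $-K\|e_t\|$, since $\phi_b(y)\ge-9\|y\|$. Apply \eqref{eq-hyp} between the first and last instants at which $\|e_t\|<R$. It shows that the sum of $\|e_t\|$ over all such instants is at most $K$. This proves (i).

\noindent\textbf{Step II}: We prove \eqref{eq-anchor}. By (i), applied to the intervals on either side, every subinterval of $\Z_{[0,h-1]}$ has score at most $N+2K_0$. If $\|e_t\|\ge R$ throughout a subinterval of length $T$, its score is at least
\[
\lfloor T/w\rfloor(w-2Z)-w\ge T/(1+\delta)-2w.
\]
Let $T_1=\lceil(1+\delta)N\rceil+K_2$, with a fixed integer $K_2>4(w+K_0)$. Then every subinterval of length $T_1$ contains an instant with $\|e_t\|<R$.

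Choose $K_1$ so that $h\ge K_1N$ implies $h\ge2T_1$. There are then such instants in both $\Z_{[0,T_1-1]}$ and $\Z_{[h-T_1,h-1]}$. By \eqref{eq-hyp}, $\|e_{h-T_1}\|\le K$. Advancing by $K_2$ steps gives \eqref{eq-anchor}.

\noindent\textbf{Step III}: We count the quiet instants near the end. Move the time origin to the last instant before $h$ at which $\|e_t\|<R$. The final time becomes some $T\in\Z_{[1,T_1]}$, and
\[
\|e_0\|<R,\qquad\|e_t\|\ge R\quad(0<t<T).
\]
By \eqref{eq-sub} and \eqref{eq-delta},
\begin{equation}
\label{eq-subend}
\|(I-\Pi)e_T\|\le Kr_1^{T_1}\le Kr^N.
\end{equation}
Let $\zeta=\Pi e_0$. If $\zeta=0$, we are done. Otherwise, write $\|\zeta\|=\|\Pi\|Rr^{-\tau}$ with a real $\tau\ge0$. Then
\begin{equation}
\label{eq-domend}
\|\Pi e_T\|\le Kr^{T-\tau}.
\end{equation}

First consider the quiet instants with $0\le t<\min\{\kappa\tau,T\}$. Apply Lemma~\ref{lem-block} to the blocks that start at $1,1+w,\dots$ in this range. By \eqref{eq-w}, the number of these instants is at most
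\[
1+Z(\kappa\tau/w+1)\le\tau/2+K.
\]

Next let $s_1<s_2<\cdots$ be the quiet instants in $[\kappa\tau,T)$. At each of them, \eqref{eq-sub} gives $r^t\|CU^t\zeta\|\le1+Kr_1^t$. Since $r^\tau\le\exp(at)$,
\[
\|CU^t\zeta\|\le Kr^\tau\exp(-2at)\|\zeta\|\le K\exp(-at)\|\zeta\|.
\]
For $s_i\ge1$, Assumption~\ref{as-dio} applied to $s_i,\dots,s_{i+z}$ gives
\[
c_0s_{i+z}^{-\nu}\le K\exp(-as_i).
\]
If $z=0$, this bounds $s_i$ by a constant. If $z\ge1$, then after discarding a bounded number of initial terms we have $s_{i+z}\ge\exp(\beta s_i)$ with $\beta=\min\{1,a/(2\nu)\}$, and Lemma~\ref{lem-tower}(i) applies to every $z$-th term. In both cases there are at most $z\log^*T+K$ terms.

Since $T\le KN$, the total number $n_q$ of quiet instants in $\Z_{[0,T-1]}$ satisfies
\[
n_q\le\tau/2+z\log^*N+K.
\]

\noindent\textbf{Step IV}: The score of $\Z_{[0,T-1]}$ is at least $T-(1+b)n_q$ and at most $N+2K_0$. Since $1+b\le2$,
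\[
T-\tau\le N+(1+b)z\log^*N+K.
\]
Together with \eqref{eq-subend} and \eqref{eq-domend}, this proves \eqref{eq-growth}. \qed

\section{Proof of Proposition~\ref{prop-low}}
\label{app-low}
If $z=0$, take $Q=\emptyset$ and a small nonzero $\zeta\in\cV$.

Let $z\ge1$. After a time shift, there is $\zeta_0\in\cV$ with $\|\zeta_0\|_*=1$ such that $CU^t\zeta_0$ vanishes on a set $F\subset\Z_{[0,f]}$ of size $z$, for some integer $f\ge0$.

Apply Dirichlet's simultaneous approximation theorem to the arguments of the eigenvalues of $U^{f+1}$. For every integer $M\ge1$, it gives a positive multiple $p$ of $f+1$ with
\[
p\le(f+1)M^{n_x},\qquad\|U^p-I\|_*\le2\pi/M.
\]
Set $s_1=f+1$. Given $s_i$, choose such a $p$ for $M=\lceil2\pi r^{2s_i}\rceil$, and set $s_{i+1}=s_i+p$. Then $s_{i+1}\le\exp(\beta s_i)$ for a constant $\beta\ge1$.

The unit vectors $\zeta_i=U^{-s_i}\zeta_0$, $i\ge1$, satisfy $\|\zeta_{i+1}-\zeta_i\|_*\le r^{-2s_i}$. They converge to a unit vector $\zeta_\infty$ with $\|\zeta_\infty-\zeta_i\|_*\le Kr^{-2s_i}$. For $t\in s_i+F$ we have $CU^t\zeta_i=0$, and therefore
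\[
\|CA^t\zeta_\infty\|\le Kr^{s_i+f}r^{-2s_i}\le Kr^{-s_i}.
\]
Let $Q$ be the union of the disjoint sets $s_i+F$. The outputs are square summable over $Q$, and over $t<0$ by \eqref{eq-U}. A small multiple $\zeta$ of $\zeta_\infty$ thus satisfies both norm conditions.

Finally, let $i$ be the first index with $s_i+f>T$. Lemma~\ref{lem-tower}(ii) gives $\log^*T\le\log^*(2s_i)\le i+K$. Since $|Q\cap[0,T]|\ge z(i-1)$, the proof is complete. \qed

\section{Proofs of Theorems~\ref{thm-minimax} and~\ref{thm-tq}}
\label{app-thm}
For $\ell^\tq$, take $b$ as in Theorem~\ref{thm-tq}. For $\ell^\dz$, put $\bar l=2\bar\epsilon^2$ and $b=0$. In both cases $b\in[0,1]$. Let $\Delta=\bar l/(1+b)\ge\bar l/2$. For $\ell^\tq$, this equals $\bar l-\bar\epsilon^2$.

\noindent\textbf{Step I}: We compare the losses with $\phi_b$. For all $v,y\in\R^{n_y}$,
\begin{equation}
\label{eq-loss}
\frac{\ell(v-3\sqrt{\bar l}\,y)-\ell(v)}{\Delta}\ge
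\begin{cases}\phi_b(y),&\|v\|\le\bar\epsilon,\\ \phi_b(y)-2-b,&\|v\|>\bar\epsilon.\end{cases}
\end{equation}
The second case holds because the left side is at least $-\bar l/\Delta=-1-b$ and $\phi_b\le1$.

Let $\|v\|\le\bar\epsilon$, so that $\ell(v)\le\bar l-\Delta=b\Delta$. If $\|y\|>1$, then $\|v-3\sqrt{\bar l}y\|\ge\sqrt{\bar l}+\bar\epsilon$. The first loss is saturated, and the difference is at least $\Delta$. If $\|y\|\le1$, the difference is at least $-b\Delta$, which suffices for $\ell^\dz$. For $\ell^\tq$, it is nonnegative if the first loss is saturated. Otherwise, expanding the square bounds it below by $-6\bar\epsilon\sqrt{\bar l}\|y\|\ge-9\Delta\|y\|$. This proves \eqref{eq-loss}.

\noindent\textbf{Step II}: We prove both upper bounds. Fix an admissible pair. We show by strong induction on $k\ge1$ that
\begin{equation}
\label{eq-prior}
\rho^h\|x_{l_k}-\bar x_{l_k}\|^2\le\bar l.
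\end{equation}
For $k\le L$ this holds because $l_k=0$.

Suppose that \eqref{eq-prior} holds at time $k$. Let $\xi$ minimize \eqref{eq-red}, and put
\[
e_j=\frac{\xi_j-x_j}{3\sqrt{\bar l}},\qquad\Phi=\sum_{j=l_k}^{k-1}\phi_b(Ce_j).
\]
From $J(\xi)\le J(x)$ and \eqref{eq-loss},
\begin{equation}
\label{eq-compare}
\|\xi_{l_k}-\bar x_{l_k}\|_{P_h}^2+\Delta\bigl(\Phi-(2+b)n_o\bigr)\le\bar\lambda(P)\bar l.
\end{equation}
In particular,
\begin{equation}
\label{eq-N}
\Phi\le N:=(2+b)n_o+2\bar\lambda(P).
\end{equation}
Take $L_*\ge\max\{4,K_1(3+2\bar\lambda(P))\}$, so that $L\ge K_1N$. If $h\ge K_1N$, Proposition~\ref{prop-up}(ii) gives
\begin{equation}
\label{eq-upper}
\|x_k-\bar x_k\|\le K\sqrt{\bar l}\,r^{(2+b)n_o+(1+b)z\log^*n_o}.
\end{equation}
If $h<K_1N$, then $l_k=0$. In that case, \eqref{eq-compare} and $\Phi\ge-K_0$ give $\rho^h\|\xi_0-\bar x_0\|^2\le Kn_o\bar l$, and so
\[
\|x_k-\bar x_k\|\le\|A\|^h\bigl(1+K\sqrt{n_o}\,\rho^{-h/2}\bigr)\sqrt{\bar l}.
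\]
In both cases $\|x_k-\bar x_k\|\le\sqrt{\bar l}\exp(K_3n_o)$, where $K_3$ does not depend on $L_*$. Enlarge $L_*$ so that $\rho^{L_*}\exp(2K_3)\le1$. Then \eqref{eq-prior} holds at time $k+L$, which completes the induction.

For $k\ge L$ we have $h=L\ge K_1N$, so \eqref{eq-upper} gives both upper bounds. An estimator that knows the system can minimize \eqref{eq-red} directly. Hence the upper bound on $\cE_k^\star$ needs no offline data.

\noindent\textbf{Step III}: We bound $\cE_k^\star$ from below. Take $\zeta$ and $Q$ from Proposition~\ref{prop-low}, and let $Q'=Q\cap[0,n_o/4]$. Then
\[
z\log^*n_o-K\le|Q'|\le n_o.
\]
Put $T=2n_o+|Q'|\le3n_o\le k$ and $d_j=\bar\epsilon A^{j-k+T}\zeta$. We have $\|d_0\|\le\bar\epsilon$. Also, $\|Cd_j\|\le\bar\epsilon$ for every $j<k$ outside the set $\Z_{[k-T,k-1]}\setminus(k-T+Q')$. This set has $2n_o$ elements. Split it into sets $\Gamma_1$ and $\Gamma_2$ of size $n_o$.

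Let $x$ be the trajectory from $\bar x_0$, with output $y$. For $j<k$, set $\tilde y_j=y_j+Cd_j$ on $\Gamma_1$ and $\tilde y_j=y_j$ elsewhere. These data arise from $x$ with outliers only in $\Gamma_1$. They also arise from $x+d$ with outliers only in $\Gamma_2$. With no corruption from time $k$ on, both pairs are admissible. Hence
\begin{equation}
\label{eq-two}
\cE_k^\star\ge\|d_k\|/2\ge c\,\bar\epsilon\,r^T\ge c\,\bar\epsilon\,\Psi(n_o).
\end{equation}
This completes the proof of Theorem~\ref{thm-minimax}.

\noindent\textbf{Step IV}: We construct data on which OORD-MHE must fit $z+1$ outliers. Let $\ell=\ell^\tq$ and $k\ge L$. With $Q'$ as above, put
\begin{align*}
K_4&=z+K_0+\bar\lambda(P)+2,\\
n_c&=\lfloor(1+b)(n_o-K_4)\rfloor,\\
T&=n_o+n_c+|Q'|.
\end{align*}
Then $T\le4n_o\le L$. If $n_*$ is large, then $Q'\subset\Z_{[0,T-n_o-1]}$. Define $d_j=\sqrt{\bar l}A^{j-k+T}\zeta$ and
\begin{align*}
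\Gamma&=\Z_{[k-n_o,k-1]},\\
\Lambda&=\Z_{[k-T,k-n_o-1]}\setminus(k-T+Q'),
\end{align*}
so that $|\Lambda|=n_c$. Let $x_0=\bar x_0$. Choose $v_j=Cd_j$ on $\Gamma$, any $v_j$ of norm $\bar\epsilon$ on $\Lambda$, and $v_j=0$ elsewhere. This pair is admissible. By induction, the true trajectory is the only one with zero cost at each time up to $k-L$. Hence $\bar x_{k-L}=x_{k-L}$.

The candidate $x+d$ has arrival cost at most $\bar\lambda(P)\bar l$. Its loss is zero on $\Gamma$ and at most $n_c\bar l$ on $\Lambda$. By Proposition~\ref{prop-low}, its total loss at the other instants is at most $\bar l$. Every minimizer $\xi$ therefore satisfies
\[
J(\xi)\le(n_c+1+\bar\lambda(P))\bar l.
\]
The interval $\Z_{[k-L,k-n_o-1]}$ has no outlier instants. By \eqref{eq-loss} and Proposition~\ref{prop-up}(i), the loss of $\xi$ on this interval is at least $n_c\bar\epsilon^2-K_0\bar l$. If at most $z$ residuals of $\xi$ on $\Gamma$ were unsaturated, we would have
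\[
J(\xi)\ge n_c\bar\epsilon^2+(n_o-z-K_0)\bar l.
\]
The two bounds would give
\[
(n_o-K_4+1)\bar l\le n_c\Delta\le(n_o-K_4)\bar l,
\]
which is impossible. Thus the free response $f_j=(\xi_j-x_j-d_j)/\sqrt{\bar l}$ has at least $z+1$ quiet instants in $\Gamma$.

\noindent\textbf{Step V}: We show that the dominant part of the error is close to $d_k$. Take $e$ and $N$ from Step II, and note that $n_o\le N/2$. Since $d_j\in\cV$, we have $(I-\Pi)f_j=3(I-\Pi)e_j$. By \eqref{eq-N}, \eqref{eq-anchor}, and \eqref{eq-sub},
\[
\|(I-\Pi)f_{k-s}\|\le Kr_1^{(1+\delta)N-s}\qquad(1\le s\le n_o).
\]
At each quiet instant $k-s\in\Gamma$, it follows that
\begin{align*}
\|CU^{-s}\Pi f_k\|&=r^s\|C\Pi f_{k-s}\|\\
&\le K(r/r_1)^sr_1^{(1+\delta)N}\le K\bigl(r\,r_1^{1+2\delta}\bigr)^{N/2}.
\end{align*}
Apply Assumption~\ref{as-dio} to the vector $U^{-n_o}\Pi f_k$ and to $z+1$ of the corresponding times $n_o-s$. With \eqref{eq-U} and \eqref{eq-delta}, we obtain
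\[
\|\Pi f_k\|\le Kn_o^\nu\bigl(r_1^{1+2\delta}/r\bigr)^{n_o}r^N.
\]
On the other hand, $T\ge N-K$, so $\|d_k\|\ge c\sqrt{\bar l}\,r^T\ge c\sqrt{\bar l}\,r^N$. By \eqref{eq-delta}, a sufficiently large $n_*$ ensures $\sqrt{\bar l}\,\|\Pi f_k\|\le\|d_k\|/2$. Therefore
\[
\|\Pi(\bar x_k-x_k)\|\ge\|d_k\|/2\ge c\sqrt{\bar l}\,r^{(2+b)n_o+z\log^*n_o}.
\]
Dividing by $\|\Pi\|$ proves the lower bound in Theorem~\ref{thm-tq}. \qed

\section{Proofs of the remaining results}
\label{app-rest}

\noindent\textbf{Corollary~\ref{cor-tuning}}: Put $\theta=n_o\bar\epsilon^2/\bar l$, so that $bn_o\ge\theta$. Theorems~\ref{thm-minimax} and~\ref{thm-tq} give
\[
\cE_k^\tq(\bar l)/\cE_k^\star\ge c\sqrt{n_o}\;\theta^{-1/2}r^\theta.
\]
The function $\theta^{-1/2}r^\theta$ has a positive minimum on $(0,\infty)$ and tends to infinity at both ends. This proves the lower bound and the last claim. For $\bar l=2n_o\bar\epsilon^2$ we have $b\le1/n_o$, so $b(n_o+z\log^*n_o)\le1+z$. The ratio is then at most $K\sqrt{n_o}$. \qed

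\noindent\textbf{Theorem~\ref{thm-noisy}}: We use the true trajectory as a candidate, as in~\cite{wolff,yao}. Each block row of the offline noise Hankel matrices has norm at most $\bar H_\epsilon$. Its product with any feasible $g$ thus has norm at most $\omega$.

For the true trajectory, the first three terms of \eqref{eq-cost} sum to at most
\[
\bar\lambda(P)\rho^L\bar s^2+(\mu_x(L+1)+\mu_g)\omega^2.
\]
Each outlier instant adds at most $\bar l$, and each other instant adds at most $2\bar\epsilon^2+2\omega^2$. By \eqref{eq-rule}, the optimal cost is strictly less than $(n_o+1)\bar l$. Hence at most $n_o$ optimal residuals are saturated.

Let $\xi$ be the trajectory that the optimal $g$ generates from the noise-free Hankel matrices. It is driven by the online input. At every instant that has neither an outlier nor a saturated residual,
\[
\|C(\xi_j-x_j)\|\le\bar\epsilon+\sqrt{\bar l}+\omega\le3\sqrt{\bar l}.
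\]
Apply Proposition~\ref{prop-up}(ii) to $(\xi-x)/(3\sqrt{\bar l})$ with $b=0$ and $N=2n_o$. It gives $\|\xi_k-x_k\|\le K\sqrt{\bar l}\,\Psi(n_o)$. Finally, \eqref{eq-hankel} and the cost bound give
\[
\|\bar x_k-\xi_k\|\le\omega+\sqrt{(n_o+1)\bar l/\mu_x}\le K\sqrt{\bar l}\,\Psi(n_o).
\]
Adding the two bounds completes the proof. \qed

\noindent\textbf{Proposition~\ref{prop-liouville}}: Let $S_n$ be the set of $\alpha\in(0,\pi)$ for which more than $\psi(n)+\log_r2$ integers $t\in[0,n/4]$ satisfy $r^t|\sin(\alpha t)|<1$. Each $S_n$ is open. If $\alpha=\pi p/q$ with integers $0<p<q$, every multiple of $q$ satisfies the inequality, so $\alpha\in S_n$ for all large $n$. Thus $\bigcup_{n\ge M}S_n$ is open and dense for every $M$. By Baire's theorem, the angles that lie in infinitely many $S_n$ and are not rational multiples of $\pi$ form a dense set. Assumption~\ref{as-spec} holds for these angles.

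Let $\alpha\in S_{n_o}$, and take $\zeta=[0\;\,1]^\top$. Then $\|A^t\zeta\|=r^t$ and $|CA^t\zeta|=r^t|\sin(\alpha t)|$. Repeat Step III of Appendix~\ref{app-thm}, with $Q'$ the set of integers counted in the definition of $S_{n_o}$. That step uses only $\|A^t\zeta\|\le1$ for $t\le0$ and $|CA^t\zeta|\le1$ for $t<0$ and $t\in Q'$. The first inequality in \eqref{eq-two} gives
\[
\cE_k^\star\ge\tfrac12\bar\epsilon\,r^{2n_o+|Q'|}\ge\bar\epsilon\,r^{2n_o+\psi(n_o)},
\]
as claimed. \qed

\end{document}
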